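# Second-Order Analysis of Knowledge Distillation: Gaussian Fluctuations and Sharp Tails at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge distillation, each model is fit to labels produced by its predecessor. For one or two stages of ridgeless regression in dimension $p$, Ildiz et al. (2024) showed that the test risk $\mathcal R$ is within $\varepsilon$ of a deterministic value $\bar{\mathcal R}$, except with probability $Cpe^{-p\varepsilon^4/C}$. We determine the next term. We give an explicit variance $v$ and construct a standard Gaussian $Z$ such that $|\mathcal R-\bar{\mathcal R}-\sqrt v Z|\le\varepsilon$, except with probability $Ce^{-p\varepsilon/C}$. The result holds for any number of ridge or ridgeless stages with non-commuting covariances, and $C$ does not depend on the number of stages. It yields *(i)* the optimal concentration bound $Ce^{-p\varepsilon^2/C}$, *(ii)* a central limit theorem, and *(iii)* the exact tail exponent $\varepsilon^2/(2v)$ for $p^{-1/2}\ll\varepsilon\ll1$. We also prove a multiplicative version for arbitrary spectra, which covers power laws.

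## 1 Introduction

Models are often trained on the outputs of other models, as in distillation (Hinton et al., 2015) and weak-to-strong supervision (Burns et al., 2023). Each stage of such a pipeline draws its own data and passes its sampling error on. The quality of the last model is therefore random, and a prediction of it needs an error bar.

Ildiz et al. (2024) analyzed this process for linear regression with Gaussian features. A target model interpolates the labels of a surrogate, which is either fixed (their Theorem 1) or itself an interpolator (their Theorem 2). For well-conditioned covariances and sample sizes proportional to $p$, they proved

$$\mathbb P\big(|\mathcal R-\bar{\mathcal R}|\ge\varepsilon\big)\le Cp\,e^{-p\varepsilon^4/C}.\tag{1}$$

This locates the risk to within about $p^{-1/4}$ and leaves several questions open. *(i)* What is the law of $\mathcal R-\bar{\mathcal R}$? *(ii)* What is the true size of the probability in (1)? *(iii)* Do fluctuations accumulate over many stages? *(iv)* What happens for decaying spectra, where the risk itself can be small?

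**Main contributions.** We answer these questions by approximating the risk with a Gaussian variable defined on the same probability space.

1. Under model shift, we find the variance of the risk in closed form and bound the distance to the corresponding Gaussian. The constants are absolute (Theorem 1).
2. In the regime of (1), we prove $\mathcal R=\bar{\mathcal R}+\sqrt vZ+O(1/p)$ with an exponential tail on the remainder, uniformly in the number of stages (Theorem 2). This gives the asymptotics of the probability in (1) (Corollary 1).
3. For arbitrary spectra, we prove the same expansion with a relative error given by a sum of inverse effective dimensions (Theorem 3).

Section 5 shows that the order $1/p$ is optimal and treats power-law covariances.

### 1.1 Related work

**High-dimensional risk characterization.** First-order formulas for ridge and ridgeless regression appear in Hastie et al. (2022), and dimension-free versions in Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Han and Xu (2023) compare the estimator with a Gaussian sequence model, and (1) inherits its exponent from their theorem. That model predicts the right risk but, in general, the wrong variance.

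**Distillation and weak-to-strong generalization.** Two-stage formulas were developed further by Moniri and Hassani (2025) and Zeinalpour and Najafi (2026). D. Wu et al. (2026) give a dimension-free equivalent, with additive error, for random feature ridge regression. Longer chains are studied by Dohmatob et al. (2024) and M. Wu et al. (2026). The latter prove concentration around a risk recursion for well-conditioned covariances, and our centering is their recursion with label noise allowed at every stage. All these results concern the first-order term.

**Fluctuations of the risk.** The closest results treat a single stage. Z. Li et al. (2020) prove central limit theorems for the noise-averaged ridgeless risk, assuming identity covariance in the overparametrized case. W. Li et al. (2026) treat the variance component under general covariance, and note that the total risk also requires control of the bias. For ridge regression, there are limit theorems for prediction accuracy (Fu et al., 2024) and linear contrasts (Lam et al., 2026). Zhu and Lu (2026) study large deviations. We know of no earlier limit law for the total ridgeless risk with general covariance and a fixed signal, or for the risk of a distilled model.

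**Techniques.** We start from the law of a Gaussian row space (Chikuse, 1990). Elementary symmetric polynomials play a related role in the determinantal designs of Dereziński et al. (2020). We also use martingale embedding (Eldan et al., 2020), conditional quantile coupling (Komlós et al., 1975), and the representation of a ridge penalty by many weak features (Kobak et al., 2020).

## 2 Problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|U\|_k=(\mathbb E|U|^k)^{1/k}$, and $W_k$ for the Wasserstein distance of order $k$. The standard Gaussian tail is $\bar\Phi=1-\Phi$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise. A *loss* is a nonnegative polynomial on $\mathbb R^p$ of degree at most two.

**Stages.** Fix $\beta_0\in\mathbb R^p$. At stage $j=1,\dots,K$, draw $X_j\in\mathbb R^{n_j\times p}$ with i.i.d. $\mathcal N(0,\Sigma_j)$ rows and $z_j\sim\mathcal N(0,I_{n_j})$, all independently, and set

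$$\beta_j=X_j^\top(X_jX_j^\top+\lambda_jI)^{-1}(X_j\beta_{j-1}+\sigma_jz_j).\tag{2}$$

Here $\Sigma_j\succ0$ and $\sigma_j,\lambda_j\ge0$. If $\lambda_j=0$, we require $n_j<p$, and $\beta_j$ is the minimum-norm interpolator.

**Risk.** Given a ground truth $\beta_\star$ and a test covariance $\Sigma_{\rm te}\succ0$, let $\mathcal R(\beta)=\|\Sigma_{\rm te}^{1/2}(\beta-\beta_\star)\|^2$. We study $\mathcal R(\beta_K)$, without averaging over the label noise.

**Reference models.** Take $\lambda_j=0$ and $\Sigma_{\rm te}=\Sigma_K$. The model-shift setting of Ildiz et al. (2024) is $K=1$, with surrogate $\beta_0$. Their two-stage setting is $K=2$, with $\beta_0=\beta_\star$.

## 3 Analysis for model shift

Consider one stage with parameters $(n,\Sigma,\sigma,\lambda)$, a fixed surrogate $b$, and output $\hat\beta$. We allow an arbitrary loss so that the result can be iterated.

**Definition 1 (First-order quantities).** Let $\tau>0$ be the unique solution of $n=\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}+\lambda/\tau$, and put

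$$\Theta=\Sigma(\Sigma+\tau I)^{-1},\quad D=\Theta(I-\Theta),\quad \nu=n-\operatorname{tr}\Theta^2=\operatorname{tr}D+\frac\lambda\tau,\quad q(b)=b^\top Db+\frac{\sigma^2}\tau .$$

For a loss $F$ with Hessian $2A$, put

$$B=D^{1/2}AD^{1/2},\qquad\kappa=\frac{\operatorname{tr}B}\nu,\qquad\rho=\frac{\kappa+\|B\|}\nu,\qquad\mathcal TF(b)=F(\Theta b)+\kappa q(b).$$

Thus $\mathcal TF(b)$ is the mean of $F$ under $\mathcal N(\Theta b,\,q(b)D/\nu)$, the sequence model of Han and Xu (2023). The operator $\mathcal T$ is linear and monotone, and it maps losses to losses.

**Definition 2 (Variance).** With $\Lambda=B-\kappa D$ and $u=\nabla F(\Theta b)+\kappa(I-2\Theta)b$, let

$$f(b)=u^\top Du+\frac{\kappa^2\sigma^2}\tau,\qquad h(b)=u^\top Db+\frac{\kappa\sigma^2}\tau-\frac{2q(b)}\nu\operatorname{tr}(\Lambda\Theta),$$

$$v^F(b)=\frac{h(b)^2+q(b)f(b)}\nu+\frac{2q(b)^2\operatorname{tr}\Lambda^2}{\nu^2}.\tag{3}$$

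The functions $q$, $f$ and $h$ are polynomials in $b$ of degree at most two.

**Theorem 1.** *For every $(n,\Sigma,\sigma,\lambda)$, every $b$, every loss $F$ and all $2\le k\le c\nu$,*

$$W_k\Big(F(\hat\beta)-\mathcal TF(b),\ \mathcal N\big(0,v^F(b)\big)\Big)\le Ck\left(\rho q(b)+\sqrt{\rho q(b)\,\mathcal TF(b)/\nu}\right).$$

As an example, take $\Sigma=\Sigma_{\rm te}=I$, $\lambda=0$, $b=\beta_\star$, $F=\mathcal R$ and $\phi=p/n$. Then

$$p\,v^F(b)=\frac{2(\phi-1)}{\phi^2}\|\beta_\star\|^4+\frac{2\phi^2\sigma^4}{(\phi-1)^3}.$$

The first term is the variance found by Z. Li et al. (2020). The second comes from the noise, which they average out. When $\beta_\star=0$, the relative variance is $2/n+2/(p-n)$, whereas the sequence model would predict $2/p$.

The reason for this gap is that the effective regularization and the effective noise both fluctuate. The next proposition describes how, and it is the main tool behind Theorem 1.

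**Proposition 1.** *Let $\sigma=\lambda=0$, $b\ne0$ and $\nu\ge C$. Put $\Theta_\eta=\Sigma(\Sigma+\tau e^{-\eta}I)^{-1}$ and $D_\eta=\Theta_\eta(I-\Theta_\eta)$. Draw $g\sim\mathcal N(0,I_p)$ and, independently, $\eta\in\mathbb R$ with density proportional to $e^{n\eta}/\det(I+e^\eta\Sigma/\tau)$. Define*

$$Y=\Theta_\eta b+sD_\eta^{1/2}g,$$

*where $s$ is the unique positive number with $Y^\top(b-Y)=0$. There is a weight $w=w(\eta,g)\ge0$ such that*

$$\mathbb E\varphi(\hat\beta)=\mathbb E[w\,\varphi(Y)]\ \text{ for all measurable }\varphi\ge0,\qquad\|w-1\|_k\le C\sqrt{k/\nu}\ \text{ for }2\le k\le c\nu.$$

The term $h^2/\nu$ in (3) is the contribution of $\eta$. The other two terms come from the parts of $F(Y)$ that are linear and quadratic in $g$. Both results are proved in Appendix A.

## 4 Risk characterization for the multi-stage model

A subscript $j$ now indicates that a quantity uses the parameters of stage $j$.

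**Definition 3.** Starting from $\mu_0=\beta_0$ and $\Psi_0=0$, let

$$\mu_j=\Theta_j\mu_{j-1},\qquad\Psi_j=\Theta_j\Psi_{j-1}\Theta_j+\frac{\langle q_j\rangle_{j-1}}{\nu_j}D_j,$$

where $\langle\cdot\rangle_j$ is the mean under $\mathcal N(\mu_j,\Psi_j)$. Going backwards, let $V_K=\mathcal R$ and $V_{j-1}=\mathcal T_jV_j$. Let $B_j,\Lambda_j,f_j,h_j$ be the quantities of stage $j$ for the loss $V_j$. Define $\bar{\mathcal R}=V_0(\beta_0)$ and

$$v=\sum_{j=1}^K\bar v_j,\qquad\bar v_j=\frac{\langle h_j\rangle_{j-1}^2+\langle q_j\rangle_{j-1}\langle f_j\rangle_{j-1}}{\nu_j}+\frac{2\langle q_j\rangle_{j-1}^2\operatorname{tr}\Lambda_j^2}{\nu_j^2}.$$

Since $\langle F\rangle_j=\langle\mathcal T_jF\rangle_{j-1}$, we have $\bar{\mathcal R}=\mathcal R(\mu_K)+\operatorname{tr}(\Sigma_{\rm te}\Psi_K)$. In the two reference models, this is the asymptotic risk appearing in (1). We can now state the main result. Here and below, $Z$ is defined on an extension of the probability space.

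**Theorem 2.** *Fix $M>1$. Suppose that $\|\beta_0\|,\|\beta_\star\|,\|\Sigma_{\rm te}\|\le M$, and that for every $j$:*

- *each of $p/n_j$, $n_j/p$, $\|\Sigma_j\|$, $\|\Sigma_j^{-1}\|$, $\sigma_j^2$ and $\lambda_j/p$ is at most $M$;*
- *either $p/n_j\ge1+1/M$ or $\lambda_j\ge p/M$.*

*There are $C=C(M)$, independent of $K$, and $Z\sim\mathcal N(0,1)$ such that $\|\mathcal R(\beta_K)-\bar{\mathcal R}-\sqrt vZ\|_k\le Ck/p$ for $2\le k\le p/C$, and*

$$\mathbb P\big(|\mathcal R(\beta_K)-\bar{\mathcal R}-\sqrt v\,Z|>\varepsilon\big)\le Ce^{-p\varepsilon/C}\qquad\text{for all }\varepsilon\in(0,1].\tag{4}$$

*Moreover, $v\le C/p$. If also $\sigma_K^2\ge1/M$ and $\Sigma_{\rm te}\succeq I/M$, then $v\ge1/(Cp)$.*

The two extra conditions for the lower bound are among the hypotheses of (1). The separation from $p=n_j$ is not written in Ildiz et al. (2024), but it is part of the theorem of Han and Xu (2023) that they invoke. It is also necessary: for $p=n+1$, identity covariance and zero signal, the risk is $\sigma^2\chi_n^2/\chi_2^2$, which does not concentrate.

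**Corollary 1.** *In the setting of Theorem 2, the following hold with $C=C(M)$.*

1. *For all $\varepsilon\in(0,1]$, we have $\mathbb P(|\mathcal R(\beta_K)-\bar{\mathcal R}|\ge\varepsilon)\le Ce^{-p\varepsilon^2/C}$.*
2. *If $\sigma_K^2\ge1/M$, $\Sigma_{\rm te}\succeq I/M$ and $p\ge C$, then for $0\le x\le\sqrt p/C$ and either sign,*

$$\left|\log\frac{\mathbb P\big(\pm(\mathcal R(\beta_K)-\bar{\mathcal R})\ge x\sqrt v\big)}{\bar\Phi(x)}\right|\le\frac{C(1+x)(x^2+\log p)}{\sqrt p}.$$

By the second part, the probability in (1) equals $(2+o(1))\bar\Phi(\varepsilon/\sqrt v)$ when $\varepsilon=o(p^{-1/3})$. It equals $\exp\{-(1+o(1))\varepsilon^2/(2v)\}$ throughout $p^{-1/2}\ll\varepsilon\ll1$. In particular, the exponent $p\varepsilon^2$ in the first part is optimal.

We next remove the boundedness assumptions.

**Theorem 3.** *For any chain (2), let*

$$\delta=\sum_{j=1}^K\delta_j,\qquad\delta_j=\frac1{\nu_j}+\frac{\|B_j\|}{\operatorname{tr}B_j}.$$

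*Then $v\le35\,\delta\bar{\mathcal R}^2$, and there is $Z\sim\mathcal N(0,1)$ such that, for an absolute constant $C$,*

$$\mathbb P\big(|\mathcal R(\beta_K)-\bar{\mathcal R}-\sqrt v\,Z|>\varepsilon\bar{\mathcal R}\big)\le Ce^{-\varepsilon/(C\delta)}\qquad\text{for all }\varepsilon\in(0,1].$$

The proofs, in Appendix B, write $\mathcal R(\beta_K)-\bar{\mathcal R}$ as the sum of the increments $V_j(\beta_j)-V_{j-1}(\beta_{j-1})$ and apply Theorem 1 to each. The remaining task is to replace the random conditional variances by $\bar v_j$ without losing a factor that grows with $K$.

## 5 Fundamental limits and power-law spectra

An isotropic chain shows how far these results can go.

**Proposition 2.** *Let $p=2n\ge6$, $n_j=n$, $\Sigma_j=\Sigma_{\rm te}=I$, $\lambda_j=0$ and $\beta_0=\beta_\star=0$. Let $\sigma_1=1$ and $\sigma_j=0$ for $j\ge2$. Then $\delta=5K/p$, and the following hold.*

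1. *If $K=1$, then $\mathbb E|\mathcal R(\beta_1)-\bar{\mathcal R}-U|\ge2/p$ for every centered random variable $U$.*
2. *If $p\to\infty$ and $K/p\to t\in(0,\infty)$, then $\log(\mathcal R(\beta_K)/\bar{\mathcal R})$ converges in law to $\mathcal N(-t,2t)$.*

Hence the remainder in Theorem 2 has the optimal order. Also, once $\delta$ is of order one, the ratio $\mathcal R(\beta_K)/\bar{\mathcal R}$ need not concentrate or be asymptotically Gaussian.

For a shared covariance, $\delta$ is controlled by the statistic $\Omega$ of Ildiz et al. (2024).

**Proposition 3.** *Let $\Sigma_j=\Sigma_{\rm te}=\Sigma$ and $\lambda_j=0$. If $\Omega_j=\operatorname{tr}\Theta_j^2/n_j\in[\omega,1-\omega]$ for all $j$, then $\delta\le2\omega^{-K}\sum_jn_j^{-1}$. If $\Sigma$ has eigenvalues $i^{-\alpha}$ with $\alpha>1$, and $p\ge2\max_jn_j$, this holds with $\omega>0$ depending only on $\alpha$.*

Consider two stages with sample sizes $m,n$ and such a power-law spectrum. The Gaussian expansion then has relative error of order $1/m+1/n$, for every signal and all noise levels. These spectra lie outside the hypotheses of (1). The proofs are in Appendix C.

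## 6 Concluding remarks

The risk of a distillation chain has an explicit Gaussian second-order term. In the proportional regime, the remainder is of order $1/p$ at every depth, and this determines the tails up to deviations of size $o(1)$.

Three problems remain open. Our proof needs Gaussian data, and we expect fourth moments to enter the variance for other distributions. Our penalties are fixed in advance, so data-driven tuning would require a process version of Theorem 1. Finally, we do not identify the rate function for deviations of constant size.

## A Proofs for Section 3

Besides standard Gaussian concentration and Itô calculus, we use three published facts.

**(F1)** (Chikuse, 1990). The span of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ has density $(\det\Sigma)^{-n/2}\det(U^\top\Sigma^{-1}U)^{-p/2}$ with respect to the uniform law on $n$-dimensional subspaces. Here $U$ is any orthonormal basis of the subspace.

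**(F2)** (Platonov's local limit theorem; see Pitman, 1997). If $N$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $a^2>0$, then $\sup_{i\in\mathbb Z}|a\,\mathbb P(N=i)-\Phi'((i-\mu)/a)|\le C/a$.

**(F3)** (Carlen and Krée, 1991). A continuous martingale $\mathsf M$ started at zero satisfies $\|\mathsf M_t\|_k\le2\sqrt k\,\|[\mathsf M]_t^{1/2}\|_k$ for $k\ge2$.

**Lemma 1.** *Pointwise in $b$,*

$$f\le8\nu\rho\,\mathcal TF,\qquad h^2\le25\nu\rho q\,\mathcal TF,\qquad\operatorname{tr}\Lambda^2\le\nu^2\rho\kappa,\qquad v^F\le35\rho q\,\mathcal TF.$$

*Proof.* Nonnegativity of $F$ on the line through $x$ in direction $D\nabla F(x)$ gives

$$\|D^{1/2}\nabla F(x)\|^2\le4\|B\|F(x).\tag{5}$$

Since $\|I-2\Theta\|\le1$, it follows that $f\le8\|B\|F(\Theta b)+2\kappa^2q\le8\nu\rho\,\mathcal TF$. Both $\operatorname{tr}(B\Theta)$ and $\kappa\operatorname{tr}(D\Theta)$ lie in $[0,\kappa\nu]$. Cauchy–Schwarz therefore gives $|h|\le\sqrt{fq}+2\kappa q$, and $(\kappa q)^2\le\nu\rho q\,\mathcal TF$. Next, $\operatorname{tr}\Lambda^2\le\operatorname{tr}B^2+\kappa^2\operatorname{tr}D^2\le\kappa\nu(\|B\|+\kappa)$. The last bound follows from the first three and $\kappa q\le\mathcal TF$. ∎

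### A.1 Estimates for the randomized sequence model

Until the end of Section A.3, take $\sigma=\lambda=0$, $b\ne0$ and $\nu\ge C$. Rescaling $\Sigma$ does not change $\hat\beta$, so assume $\tau=1$. Assume also that $\Sigma$ is diagonal. Since $\nu=\operatorname{tr}D\le\min(n,p-n)$, we have $2\le n\le p-2$.

Put $\epsilon=\sqrt{k/\nu}$. For a random variable $U$, the notation $U=O(a)$ means $\|U\|_k\le Ca$ for all $2\le k\le c\nu$. Our bounds $a$ grow polynomially in $k$. Thus $O(a)O(a')=O(aa')$ by Cauchy–Schwarz, after halving $c$. We use this rule a bounded number of times.

Let $S_\eta=I-2\Theta_\eta$, $S=S_0$, $\gamma^2=q/\nu$, and

$$\psi(\eta)=\log\det(I+e^\eta\Sigma)-n\eta,\quad q_\eta=b^\top D_\eta b,\quad\ell=b^\top S_\eta D_\eta^{1/2}g,\quad\chi=g^\top D_\eta g.$$

The equation defining $s$ is $q_\eta+s\ell-s^2\chi=0$. Hence

$$s=t\sqrt{q_\eta/\chi},\qquad\text{where }t>0,\quad t^2=1+\xi t,\quad\xi=\ell/\sqrt{q_\eta\chi}.$$

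Because $t-1/t=\xi$, we have $|t^{\pm1}-1|\le|\xi|$.

**Lemma 2.** *We have $\eta=O(\epsilon)$, $e^{|\eta|}=O(1)$, $\xi=O(\epsilon)$ and $(\chi/\nu)^{\pm1}=1+O(\epsilon)$. Moreover, $s^2/\gamma^2=1+\Xi+O(\epsilon^2)$, where*

$$\Xi=\frac{b^\top SD^{1/2}g}{\sqrt{q\nu}}+\eta\,\frac{b^\top SDb}q-\frac{g^\top Dg-\nu}\nu-\eta\,\frac{\operatorname{tr}(DS)}\nu=O(\epsilon).$$

*Proof.* Differentiation gives $\partial_\eta\Theta_\eta=D_\eta$ and $\partial_\eta D_\eta=D_\eta S_\eta$. Therefore $e^{-|\eta|}D\preceq D_\eta\preceq e^{|\eta|}D$. Since $\psi'(0)=0$ and $\psi''=\operatorname{tr}D_\eta$, the density of $\eta$ is at most $C\sqrt\nu\,e^{-\nu\min(\eta^2,|\eta|)/3}$. This proves the first two claims. Taylor's formula then yields

$$\Theta_\eta-\Theta=D\big(\eta I+O(\epsilon^2)\big),\quad D_\eta^{1/2}=D^{1/2}\big(I+\tfrac\eta2S+O(\epsilon^2)\big),\quad S_\eta=S+O(\epsilon).\tag{6}$$

The errors are diagonal matrices that depend only on $\eta$, measured in operator norm.

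Conditionally on $\eta$, we apply the Gaussian moment bounds

$$\|a^\top g\|_k\le\sqrt k\|a\|,\qquad\|g^\top Hg-\operatorname{tr}H\|_k\le C\big(\sqrt k\|H\|_F+k\|H\|\big).\tag{7}$$

Together with (6), they give

$$\frac{q_\eta}q=1+\eta\frac{b^\top SDb}q+O(\epsilon^2),\qquad\frac\ell{\sqrt{q\nu}}=\frac{b^\top SD^{1/2}g}{\sqrt{q\nu}}+O(\epsilon^2),$$

$$\frac\chi\nu=1+\frac{g^\top Dg-\nu}\nu+\eta\frac{\operatorname{tr}(DS)}\nu+O(\epsilon^2).$$

Each first-order term here is $O(\epsilon)$.

It remains to control reciprocals. We have $q/q_\eta\le e^{|\eta|}$. Since $D\preceq I/4$, concavity of the logarithm gives $\mathbb Ee^{-zg^\top Dg}\le(1+z/2)^{-2\nu}$ for $z\ge0$. Integrating against $z^{k-1}dz$ shows that the negative moments of $g^\top Dg$ are at most those of a Gamma variable with shape $2\nu$ and mean $\nu$. Thus $\nu/\chi=O(1)$. The remaining claims follow from $t^2=1+\xi+O(\epsilon^2)$ and $s^2/\gamma^2=t^2(q_\eta/q)(\nu/\chi)$. ∎

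### A.2 Proof of Proposition 1

**Step 1: the density of the interpolator.** The vector $x=\hat\beta$ is the projection of $b$ onto the row space. With $r=b-x$, it lies on the sphere $\mathbb S=\{x:x^\top r=0\}$. Discard the null set $x\in\{0,b\}$, and put

$$\alpha_1=r^\top\Sigma r,\quad\alpha_2=x^\top\Sigma^{-1}x,\quad\hat\alpha_1=\alpha_1/\|r\|^2,\quad\hat\alpha_2=\alpha_2/\|x\|^2.$$

Let $\tilde\Sigma^{-1}$ be the compression of $\Sigma^{-1}-\Sigma^{-1}xx^\top\Sigma^{-1}/\alpha_2$ to $\{x,r\}^\perp$. It is the Schur complement of the $x$-direction in the compression $\Sigma^{-1}|_{r^\perp}$, so it is positive definite. For $H\succ0$, recall that

$$\det(H^{-1}|_{r^\perp})=\frac{r^\top Hr}{\|r\|^2\det H},\qquad(H^{-1}|_{r^\perp})^{-1}=\Big(H-\frac{Hrr^\top H}{r^\top Hr}\Big)\Big|_{r^\perp}.\tag{8}$$

In particular, $\det\tilde\Sigma=(\hat\alpha_2/\hat\alpha_1)\det\Sigma$.

First let the row space be uniform. Then $\|x\|^2/\|b\|^2$ has law $\mathrm{Beta}(\frac n2,\frac{p-n}2)$. Under the uniform law on $\mathbb S$, it has law $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$. Both laws of $x$ are invariant under rotations fixing $b$. So $x$ has surface density proportional to $\|x\|^{n-p+1}\|r\|^{1-n}$. Given $x$, the row space is spanned by $x$ and a uniform orthonormal $(n-1)$-frame $U$ in $\{x,r\}^\perp$.

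By (F1), passing to covariance $\Sigma$ multiplies the density of $x$ by a constant times

$$\hat\alpha_2^{-p/2}\,\mathbb E_U\det(U^\top\tilde\Sigma^{-1}U)^{-p/2}=\hat\alpha_2^{-p/2}(\det\tilde\Sigma)^{(n-1)/2}\,\mathbb E_U\det(U^\top\tilde\Sigma U).$$

For this equality, apply (F1) in dimension $p-2$ to the frame $U'=\tilde\Sigma^{1/2}U(U^\top\tilde\Sigma U)^{-1/2}$, and use $\det(U'^\top\tilde\Sigma^{-1}U')^{-1}=\det(U^\top\tilde\Sigma U)$.

By Cauchy–Binet, the last expectation is $\mathsf e_{n-1}(\tilde\Sigma)/\binom{p-2}{n-1}$, where $\mathsf e_{n-1}$ is the elementary symmetric polynomial of the eigenvalues. The surface density of $\hat\beta$ is therefore proportional to

$$\alpha_1^{-(n+1)/2}\alpha_2^{-(p-n+1)/2}\,m(x),\qquad m(x)=\alpha_1\|x\|^2\,\mathsf e_{n-1}(\tilde\Sigma).\tag{9}$$

**Step 2: introducing $\eta$ and $g$.** Shifting $\eta$ by $\frac12\log(\alpha_2/\alpha_1)$ gives Feynman's parametrization

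$$\alpha_1^{-(n+1)/2}\alpha_2^{-(p-n+1)/2}\ \propto\int_{\mathbb R}e^{(n-p/2)\eta}\,(e^\eta\alpha_1+e^{-\eta}\alpha_2)^{-(p+2)/2}\,d\eta.$$

For fixed $\eta$, substitute

$$y=D_\eta^{-1/2}(x-\Theta_\eta b)=e^{-\eta/2}\Sigma^{-1/2}x-e^{\eta/2}\Sigma^{1/2}r.$$

On $\mathbb S$, we have $\|y\|^2=e^\eta\alpha_1+e^{-\eta}\alpha_2$. The Jacobian satisfies $e^{(n-p/2)\eta}\det D_\eta^{1/2}\propto e^{-\psi(\eta)}$.

The gradient of $x^\top(b-x)$ has constant norm on $\mathbb S$. By the coarea formula, surface measure is thus proportional to $\delta_0(x^\top(b-x))\,dx$, where $\delta_0$ is the Dirac mass. Write $y=sg$ with $g$ a unit vector. The constraint becomes $q_\eta+s\ell-s^2\chi=0$, and the radial integral contributes $s^{p-1}/\sqrt{\ell^2+4q_\eta\chi}$ at the positive root. Hence

$$\mathbb E\varphi(\hat\beta)\ \propto\int e^{-\psi(\eta)}\,\mathbb E_g\!\left[\frac{\varphi(Y)\,m(Y)}{s^3\sqrt{\ell^2+4q_\eta\chi}}\right]d\eta,\tag{10}$$

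with $g$ uniform on the unit sphere. The bracket is homogeneous of degree two in $g$. So (10) also holds for Gaussian $g$, with another proportionality constant.

**Step 3: the determinant factor.** Hold $x$ fixed, and put

$$\tilde\psi(\eta)=\log\det(I+e^\eta\tilde\Sigma)-(n-1)\eta,\qquad J_\eta=(r^\top\Theta_\eta r)\big(x^\top(I-\Theta_\eta)x\big)+(x^\top\Theta_\eta r)^2.$$

Consider the compression to $r^\perp$ of

$$\Sigma^{-1}+e^\eta\big(I-xx^\top/\|x\|^2\big)=e^\eta\big(\Theta_\eta^{-1}-xx^\top/\|x\|^2\big).$$

A Schur complement on the left shows that its determinant is $\hat\alpha_1\det(I+e^\eta\tilde\Sigma)/\det\Sigma$. On the right, (8) and the matrix determinant lemma give $e^{-\eta}J_\eta\det(I+e^\eta\Sigma)/(\|x\|^2\|r\|^2\det\Sigma)$. Equating them yields

$$\alpha_1\|x\|^2=J_\eta\,e^{\psi(\eta)-\tilde\psi(\eta)}.$$

Consequently, the weight in (10) is proportional to the following product, evaluated at $x=Y$:

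$$\tilde w=\frac{\sqrt{2\pi\nu}\;\mathsf e_{n-1}(\tilde\Sigma)}{\det(I+\tilde\Sigma)}\cdot\exp\Big(\int_0^\eta(\psi'-\tilde\psi')\Big)\cdot\frac{\chi/\nu}{t^3\sqrt{1+\xi^2/4}}\cdot\frac{J_\eta}{q_\eta^2}.$$

**Step 4: each of the four factors is $1+O(\epsilon)$.** The matrix $\tilde\Sigma^{-1}$ arises from $\Sigma^{-1}$ by a rank-one perturbation and a compression of codimension two. By interlacing, the eigenvalue counting functions of $\Sigma$ and $\tilde\Sigma$ differ by at most three. The functions $z\mapsto e^\eta z/(1+e^\eta z)$ and $z\mapsto z/(1+z)^2$ have total variation $1$ and $1/2$ on $[0,\infty)$. Thus, uniformly in $x$,

$$\sup_\eta|\psi'(\eta)-\tilde\psi'(\eta)|\le4,\qquad|\tilde\psi''(0)-\nu|\le2.$$

The first inequality handles the second factor.

For the first factor, take independent Bernoulli variables whose odds are the eigenvalues of $\tilde\Sigma$. Their sum equals $n-1$ with probability $\mathsf e_{n-1}(\tilde\Sigma)/\det(I+\tilde\Sigma)$. Its mean is within $4$ of $n-1$, and its variance is within $2$ of $\nu$. By (F2), the first factor is within $C/\sqrt\nu$ of one.

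Lemma 2 handles the third factor. For the fourth, put

$$a_1=b^\top\Theta_\eta r=q_\eta-s\,b^\top\Theta_\eta D_\eta^{1/2}g,\qquad a_2=b^\top(I-\Theta_\eta)x=q_\eta+s\,b^\top(I-\Theta_\eta)D_\eta^{1/2}g,$$

and $a_3=x^\top\Theta_\eta r$. By (7) and Lemma 2, both $a_1/q_\eta$ and $a_2/q_\eta$ are $1+O(\epsilon)$. Since $x^\top r=0$,

$$r^\top\Theta_\eta r=a_1-a_3\ge0,\qquad x^\top(I-\Theta_\eta)x=a_2+a_3\ge0.$$

It follows that $|a_3|\le|a_1|+|a_2|$ and $J_\eta=a_1a_2+a_3(a_1-a_2)$. Hence $J_\eta/q_\eta^2=1+O(\epsilon)$.

We conclude that $\tilde w=1+O(\epsilon)$, and $w=\tilde w/\mathbb E\tilde w$ has the stated properties. ∎

### A.3 Gaussian approximation

Write $\bar F=\mathcal TF(b)$, $N=\rho q$, $\Gamma=\sqrt{\nu N\bar F}$ and $\mathcal E=\epsilon^2\Gamma+kN$. The bound claimed in Theorem 1 is $C\mathcal E$. From (5) and the definitions,

$$\sqrt q\,\|D^{1/2}\nabla F(\Theta b)\|\le2\Gamma,\quad\kappa q\le\Gamma,\quad\gamma^2\|B\|_F\le\Gamma/\sqrt\nu,\quad\gamma^2(\|B\|+\kappa)=N.\tag{11}$$

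**Lemma 3.** $F(Y)-\bar F=\eta h+\gamma u^\top D^{1/2}g+\gamma^2g^\top\Lambda g+O(\mathcal E)$.

*Proof.* Write $Y=\Theta b+y_1+y_2$, with $y_1=(\Theta_\eta-\Theta)b$ and $y_2=sD_\eta^{1/2}g$. Let $d=\nabla F(\Theta b)$. Lemma 2 gives $s=\gamma(1+O(\epsilon))$. By (6), (7) and (11),

$$d^\top y_1=\eta\,d^\top Db+O(\epsilon^2\Gamma),\qquad d^\top y_2=\gamma\,d^\top D^{1/2}g+O(\epsilon^2\Gamma),$$

$$y_1^\top Ay_1=O(\epsilon^2q\|B\|)=O(kN),\qquad y_1^\top Ay_2=O\big(\gamma\epsilon\sqrt{kq}\,\|B\|\big)=O(kN).$$

Let $B_\eta=D_\eta^{1/2}AD_\eta^{1/2}$. By (6), we have $\|B_\eta-B\|=O(\epsilon\|B\|)$, the same estimate in Frobenius norm, and $\operatorname{tr}B_\eta=\operatorname{tr}B+\eta\operatorname{tr}(BS)+O(\epsilon^2\operatorname{tr}B)$. Therefore

$$\gamma^2g^\top B_\eta g=\kappa q+\gamma^2(g^\top Bg-\operatorname{tr}B)+\eta\gamma^2\operatorname{tr}(BS)+O(\mathcal E).$$

The two middle terms are $O(\epsilon\Gamma+kN)$. To obtain $y_2^\top Ay_2$, multiply by $s^2/\gamma^2=1+\Xi+O(\epsilon^2)$. This adds $\kappa q\,\Xi+O(\mathcal E)$.

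Now collect terms. The terms in $g$ are those in the statement, and the coefficient of $\eta$ is $u^\top Db+\gamma^2\operatorname{tr}(\Lambda S)$. This equals $h$ because $\operatorname{tr}\Lambda=0$. ∎

**Lemma 4.** *On an extension of the space of $(\eta,g)$, there is $Z\sim\mathcal N(0,1)$ with $F(Y)-\bar F=\sqrt{v^F(b)}\,Z+O(\mathcal E)$.*

*Proof.* We couple the two independent parts of Lemma 3 separately.

The variable $z=\sqrt\nu\,\eta$ has density proportional to $e^{-U(z)}$, where $U(z)=\psi(z/\sqrt\nu)$. The derivative $U'$ is Lipschitz, and

$$|U'(z)-z|\le\sqrt\nu\,\eta^2e^{|\eta|}=O(k/\sqrt\nu).$$

Run $dz_t=-U'(z_t)dt+\sqrt2\,d\mathsf W_t$ and $dz'_t=-z'_tdt+\sqrt2\,d\mathsf W_t$ with the same Brownian motion, each started from its stationary law. Then

$$z_T-z'_T=e^{-T}(z_0-z'_0)+\int_0^Te^{t-T}\big(z_t-U'(z_t)\big)\,dt.$$

Letting $T\to\infty$ gives $W_k(z,\mathcal N(0,1))\le Ck/\sqrt\nu$. The monotone coupling attains $W_k$ for every $k$. Since $|h|\le5\Gamma$, it places $\eta h$ within $O(\epsilon^2\Gamma)$ of a $\mathcal N(0,h^2/\nu)$ variable.

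Next, realize $g=\mathsf B_1$ for an independent Brownian motion $\mathsf B$ in $\mathbb R^p$. Put $a_t=\gamma D^{1/2}u+2\gamma^2\Lambda\mathsf B_t$. By Itô's formula, $\operatorname{tr}\Lambda=0$ and Lévy's characterization,

$$\gamma u^\top D^{1/2}g+\gamma^2g^\top\Lambda g=\int_0^1a_t^\top d\mathsf B_t=\int_0^1\|a_t\|\,d\tilde{\mathsf W}_t$$

for a scalar Brownian motion $\tilde{\mathsf W}$. Let $\bar a_t=(\mathbb E\|a_t\|^2)^{1/2}$. Gaussian concentration and (11) give $\|a_t\|-\bar a_t=O(\sqrt k\,N)$ uniformly in $t\le1$. By (F3), replacing $\|a_t\|$ by $\bar a_t$ costs $O(kN)$. The resulting integral is a centered Gaussian with variance $\gamma^2u^\top Du+2\gamma^4\operatorname{tr}\Lambda^2$.

The two Gaussians are independent, and their variances add up to (3). ∎

**Lemma 5.** *Let $Z\sim\mathcal N(0,1)$ under $\mathbb P$, and let $d\mathbb Q=w\,d\mathbb P$ with $w$ as in Proposition 1. There is a variable $Z'$, standard Gaussian under $\mathbb Q$, with $\|Z-Z'\|_{L^k(\mathbb Q)}\le Ck/\sqrt\nu$ for $2\le k\le c\nu$.*

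*Proof.* Define $\zeta(z)$ by $\bar\Phi(\zeta(z))=\mathbb Q(Z>z)$, and set $Z'=\zeta(Z)$. Since $Z$ has no atoms under $\mathbb Q$, the variable $Z'$ is standard Gaussian under $\mathbb Q$. For $0\le z\le c\sqrt\nu$, Hölder's inequality with exponent $l=2+z^2$ gives

$$|\mathbb Q(Z>z)-\bar\Phi(z)|\le\|w-1\|_l\,\bar\Phi(z)^{1-1/l}\le\frac{C(1+z)}{\sqrt\nu}\,\bar\Phi(z).$$

On $[z-1,\infty)$, we have $-(\log\bar\Phi)'\ge c(1+z)$. Hence $|\zeta(z)-z|\le C/\sqrt\nu$. The same argument on the lower tail covers $-c\sqrt\nu\le z\le0$.

By Cauchy–Schwarz, $\mathbb Q(|Z|>c\sqrt\nu)\le Ce^{-c'\nu}$ and $\|Z-Z'\|_{L^{2k}(\mathbb Q)}\le C\sqrt k$. This event thus contributes at most $C\sqrt k\,e^{-c'\nu/(2k)}\le Ck/\sqrt\nu$. ∎

### A.4 Proof of Theorem 1

First let $\sigma=\lambda=0$. The case $b=0$ is trivial. Otherwise, $Y$ has the law of $\hat\beta$ under $\mathbb Q$. The remainder in Lemma 4 is still $O(\mathcal E)$ under $\mathbb Q$, because $\|U\|_{L^k(\mathbb Q)}\le\|w\|_2^{1/k}\|U\|_{L^{2k}(\mathbb P)}$. By Lemmas 1 and 5, replacing $Z$ by $Z'$ costs at most $Ck\sqrt{v^F(b)/\nu}\le C\mathcal E$. This proves the theorem in this case.

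For general $\sigma$ and $\lambda$, we append independent Gaussian features. Add one feature with variance $1/L$ and surrogate coefficient $\sigma\sqrt L$. If $\lambda>0$, also add $L$ features with variance $\lambda/L$ and coefficient zero. Let $F$ ignore the new coordinates.

The noiseless labels of the enlarged problem are $Xb+\sigma z$. As $L\to\infty$, its Gram matrix tends to $XX^\top+\lambda I$. The first $p$ coordinates of its minimum-norm interpolator therefore converge in law to $\hat\beta$.

The deterministic quantities converge as well. The monotone fixed-point equation gives $\tau_L\to\tau$. In the limit, the $L$ weak features add $\lambda/\tau$ to $\operatorname{tr}D$. The single feature adds $\sigma^2/\tau$, $\kappa\sigma^2/\tau$ and $\kappa^2\sigma^2/\tau$ to $b^\top Db$, $u^\top Db$ and $u^\top Du$, respectively. The new coordinates contribute terms of order $1/L$ to $\operatorname{tr}(\Lambda\Theta)$ and $\operatorname{tr}\Lambda^2$.

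Thus $\nu$, $q$, $\rho$, $\mathcal TF$ and $v^F$ tend to their values in Definitions 1 and 2. The constants in the first case are absolute, and $W_k$ is lower semicontinuous under weak convergence. The bound passes to the limit. ∎

## B Proofs for Section 4

We write $\rho_j(F)$ and $\kappa_j(F)$ to display the dependence on the loss. If $F\le G$ are losses, their Hessians are ordered, so $\rho_j(F)\le\rho_j(G)$. Throughout, $k\le c\min_j\nu_j$. Theorem 1 and induction on $j$ show that $\|F(\beta_j)\|_k<\infty$ for every loss $F$.

Fix a loss $F$ and $J\le K$. Put $F_J=F$ and $F_{j-1}=\mathcal T_jF_j$, so that $F_0(\beta_0)=\langle F\rangle_J$. Let $\mathcal F_j$ be generated by the first $j$ stages and $j$ auxiliary independent uniform variables.

Given $\mathcal F_{j-1}$, couple $F_j(\beta_j)$ monotonically with a standard Gaussian $Z_j$, using the $j$-th uniform variable to split atoms. Then $Z_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Write

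$$F_j(\beta_j)-F_{j-1}(\beta_{j-1})=\sqrt{v_j^{F_j}(\beta_{j-1})}\;Z_j+R_j.\tag{12}$$

The conditional $L^k$ norm of $R_j$ obeys the bound of Theorem 1, simultaneously for all admissible $k$.

For $\mathcal F_{j-1}$-measurable coefficients $a_j$, we have

$$\Big\|\sum_ja_jZ_j\Big\|_k\le2\sqrt k\Big(\sum_j\|a_j\|_k^2\Big)^{1/2}.\tag{13}$$

To see this, interpolate the partial sums of the $Z_j$ by independent Brownian bridges, and reveal the rest of $\mathcal F_j$ at time $j$. The sum is then the terminal value of a continuous martingale with quadratic variation $\sum_ja_j^2$. Apply (F3) and Minkowski's inequality.

**Lemma 6.** *Let $k\ge2$ and $N_j\ge\rho_j(F_j)\|q_j(\beta_{j-1})\|_k$. Put $H=\max_{0\le j\le J}\|F_j(\beta_j)\|_k$ and*

$$E_J=k\sum_{j\le J}N_j+k^2\Big(\sum_{j\le J}\sqrt{N_j/\nu_j}\Big)^2.$$

*Then $\|R_j\|_k\le Ck\big(N_j+\sqrt{N_jH/\nu_j}\big)$ and $H\le2\langle F\rangle_J+CE_J$. Moreover,*

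$$\|F(\beta_J)-\langle F\rangle_J\|_k\le C\big(\sqrt{\langle F\rangle_JE_J}+E_J\big),\qquad\big\|\sqrt{F(\beta_J)}-\sqrt{\langle F\rangle_J}\big\|_k\le C\sqrt{E_J}.$$

*Proof.* The bound on $R_j$ follows from Theorem 1 and Cauchy–Schwarz. By Lemma 1, the coefficient of $Z_j$ in (12) has $L^k$ norm at most $\sqrt{35N_jH}$. Summing (12) and applying (13) gives

$$\max_{j\le J}\|F_j(\beta_j)-\langle F\rangle_J\|_k\le C\big(\sqrt{HE_J}+E_J\big).$$

Hence $H\le\langle F\rangle_J+H/2+CE_J$, which bounds $H$. Substituting back proves the first displayed inequality. For the second, use $|\sqrt a-\sqrt{a'}|\le|a-a'|/\sqrt{a'}$ if $\langle F\rangle_J>E_J$, and $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ otherwise. ∎

**Lemma 7.** *Suppose that losses $G_0,\dots,G_K$ and numbers $d_j>0$ satisfy, pointwise,*

$$G_K\ge\mathcal R,\qquad\mathcal T_jG_j\le G_{j-1},\qquad\rho_j(G_j)\,q_j\le d_jG_{j-1}.$$

*Let $k\ge4$, $\bar G=G_0(\beta_0)$ and $N_j=\rho_j(G_j)\|q_j(\beta_{j-1})\|_k$. Define $E_j$ from these $N_j$ as in Lemma 6. If $E_K\le\bar G$, then*

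$$\|\mathcal R(\beta_K)-\bar{\mathcal R}-\sqrt vZ\|_{k/2}\le C\Big(k\bar G\sum_jd_jE_{j-1}\Big)^{1/2}+Ck\sum_j\Big(N_j+\sqrt{N_j\bar G/\nu_j}\Big)$$

*for a standard Gaussian $Z$ that does not depend on $k$.*

*Proof.* Let $\varphi\le G_{j-1}$ be a loss. By monotonicity of the operators $\mathcal T_i$, its backward iterates are dominated by the $G_i$. In particular, $\langle\varphi\rangle_{j-1}\le\bar G$. Lemma 6 gives

$$\|\varphi(\beta_{j-1})-\langle\varphi\rangle_{j-1}\|_k\le C\sqrt{\bar GE_{j-1}},\qquad\big\|\sqrt{\varphi(\beta_{j-1})}-\sqrt{\langle\varphi\rangle_{j-1}}\big\|_k\le C\sqrt{E_{j-1}}.\tag{14}$$

The first bound extends to any quadratic with $|\varphi|\le G_{j-1}$, since it is the difference of the losses $(G_{j-1}\pm\varphi)/2$.

Now apply (12) with $F=\mathcal R$ and $J=K$, so that $F_j=V_j\le G_j$. Put $\rho_j=\rho_j(V_j)>0$. The coefficient of $Z_j$ is the Euclidean norm of

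$$\left(\frac{h_j}{\sqrt{\nu_j}},\ \ \sqrt{\rho_jq_j}\,\sqrt{\frac{f_j}{\nu_j\rho_j}},\ \ \frac{\sqrt2\,\|\Lambda_j\|_F}{\nu_j}\,q_j\right)$$

evaluated at $\beta_{j-1}$. Replacing $h_j,q_j,f_j$ by their means gives $\sqrt{\bar v_j}$.

By Lemma 1, the first and third entries are quadratics bounded in absolute value by $5\sqrt{d_j}\,G_{j-1}$. The two losses under the square roots are bounded by $d_jG_{j-1}$ and $8G_{j-1}$. Thus (14), Cauchy–Schwarz and $E_{j-1}\le\bar G$ yield

$$\Big\|\sqrt{v_j^{V_j}(\beta_{j-1})}-\sqrt{\bar v_j}\Big\|_{k/2}\le C\sqrt{d_j\bar GE_{j-1}}.$$

The $Z_j$ are independent, so $\sum_j\sqrt{\bar v_j}Z_j=\sqrt vZ$ for a standard Gaussian $Z$. Sum (12), and use (13) to replace each coefficient by $\sqrt{\bar v_j}$. Lemma 6 bounds the remainders, with $H\le C\bar G$. ∎

We also record a bound on the variance. Averaging Lemma 1 under $\langle\cdot\rangle_{j-1}$, with Cauchy–Schwarz for $h_j$ and $\langle V_{j-1}\rangle_{j-1}=\bar{\mathcal R}$, gives

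$$\bar v_j\le35\,\rho_j(V_j)\,\langle q_j\rangle_{j-1}\,\bar{\mathcal R}.\tag{15}$$

**Proof of Theorem 2.** Constants in this proof depend only on $M$.

The fixed-point equation gives $\tau_j\le(\operatorname{tr}\Sigma_j+\lambda_j)/n_j\le2M^2$. It also gives $\tau_j\ge\lambda_j/n_j$ and $n_j\ge p/(1+M\tau_j)$, so $\tau_j\ge M^{-2}$. With $\vartheta=M^3/(M^3+1)<1$, it follows that

$$\Theta_j\preceq\vartheta I,\qquad cI\preceq D_j\preceq I/4,\qquad cp\le\nu_j\le Mp.$$

Let $Q(b)=\|b\|^2$. Then $c\le\kappa_j(Q)\le1$ and $\rho_j(Q)\le C/p$. Therefore

$$\mathcal T_jQ(b)\le b^\top\Theta_jb+\sigma_j^2/\tau_j\le\vartheta Q(b)+M^3,\qquad\rho_j(Q)q_j\le(C/p)\,\mathcal T_jQ.$$

By Theorem 1 and Lemma 1,

$$\|Q(\beta_j)\|_k\le\big(1+C\sqrt{k/p}\big)\big(\vartheta\|Q(\beta_{j-1})\|_k+M^3\big).$$

For $k\le cp$, this recursion is a contraction. Hence $\|q_j(\beta_{j-1})\|_k\le C$ for all $j$. The bound on $\mathcal T_jQ$ likewise gives $\langle q_j\rangle_{j-1}\le C$.

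Take

$$G_j=2M\vartheta^{K-j}Q+2M^3+2M^4\sum_{i=0}^{K-j-1}\vartheta^i.$$

These losses satisfy the hypotheses of Lemma 7 with $d_j=C/p$. We have $1\le\bar G\le C$ and $N_j\le C\vartheta^{K-j}/p$. Summing geometric series gives $E_j\le Ck\vartheta^{K-j}/p$, so $E_K\le\bar G$ for $k\le cp$.

Lemma 7 now gives the moment bound $Ck/p$. Markov's inequality with $k=c'p\varepsilon$, for small $c'$, gives (4). If this $k$ is less than $2$, then (4) holds trivially for large $C$.

Finally, (15) gives $v\le(C/p)\sum_j\vartheta^{K-j}\le C/p$. Under the two extra conditions, $\kappa_K(\mathcal R)\ge c$, and so

$$v\ge\bar v_K\ge\frac{\kappa_K(\mathcal R)^2\sigma_K^4}{\tau_K^2\nu_K}\ge\frac cp.\qquad∎$$

**Proof of Corollary 1.** The first part follows from (4) and $v\le C/p$.

For the second, apply (4) with $\varepsilon=C_1(x^2+\log p)/p$. Choose $C_1$ so large that the exceptional probability is at most $\bar\Phi(2x+1)/p$. Put $y=\varepsilon/\sqrt v$, which is at most a constant times $(x^2+\log p)/\sqrt p$. In the stated range, $\varepsilon\le1$ and $y\le1+x$. The probability in question then lies between $(1-1/p)\bar\Phi(x+y)$ and $(1+1/p)\bar\Phi(x-y)$. The claim follows from $|(\log\bar\Phi)'(z)|\le1+|z|$. ∎

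**Proof of Theorem 3.** Since $\rho_j(V_j)=\delta_j\kappa_j(V_j)$, we have $\rho_j(V_j)q_j\le\delta_jV_{j-1}$. With (15), this gives $v\le35\delta\bar{\mathcal R}^2$. It also allows the choice $G_j=V_j$ and $d_j=\delta_j$ in Lemma 7.

Let $4\le k\le c/\delta$ and $H=\max_j\|V_j(\beta_j)\|_k$. Then $N_j\le\delta_jH$ and $1/\nu_j\le\delta_j$, so $E_K\le2k\delta H$. Lemma 6 gives $H\le2\bar{\mathcal R}+Ck\delta H$. For small $c$, it follows that $H\le4\bar{\mathcal R}$ and $E_K\le8k\delta\bar{\mathcal R}\le\bar{\mathcal R}$. By Lemma 7,

$$\|\mathcal R(\beta_K)-\bar{\mathcal R}-\sqrt vZ\|_{k/2}\le Ck\delta\bar{\mathcal R}.$$

Apply Markov's inequality with $k=c'\varepsilon/\delta$. The claim is trivial if this value is less than $4$. ∎

## C Proofs for Section 5

**Proof of Proposition 2.** Here $\tau_j=1$, $D_j=I/4$ and $\nu_j=p/4$, and every $B_j$ is a multiple of $I$. Hence $\delta=5K/p$ and $\bar{\mathcal R}=2^{1-K}$.

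The risk after the first stage is $z_1^\top(X_1X_1^\top)^{-1}z_1$. It is distributed as a ratio $\chi_n^2/\chi_{n+1}^2$ of independent variables. Its mean is $1+1/(n-1)$, which proves the first part.

Each later stage projects onto an independent uniform subspace of dimension $n$. Thus

$$\mathcal R(\beta_K)/\bar{\mathcal R}=\mathcal R(\beta_1)\prod_{j=2}^K2U_j,$$

where the $U_j$ are i.i.d. $\mathrm{Beta}(n/2,n/2)$. The variable $\log(2U_j)$ has mean $-1/p+O(p^{-2})$, variance $2/p+O(p^{-2})$ and fourth central moment $O(p^{-2})$. Since $\mathcal R(\beta_1)\to1$ in probability, Lyapunov's central limit theorem proves the second part. ∎

**Proof of Proposition 3.** We have $\nu_j=n_j(1-\Omega_j)\ge\omega n_j$ and $D_j^{1/2}\Sigma D_j^{1/2}=\tau_j\Theta_j^2$. The operator $\mathcal T_j$ acts on half-Hessians by the monotone linear map $A\mapsto\Theta_jA\Theta_j+\operatorname{tr}(AD_j)D_j/\nu_j$. This map sends $\Sigma$ to

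$$\Sigma\Big[\Theta_j^2+\frac{\Omega_j}{1-\Omega_j}(I-\Theta_j)^2\Big],$$

which lies between $\Omega_j\Sigma$ and $(\Omega_j/\omega)\Sigma$. By backward induction, the half-Hessian of $V_j$ lies between $a_j\Sigma$ and $a_j\omega^{j-K}\Sigma$ for some $a_j>0$. Therefore $\|B_j\|/\operatorname{tr}B_j\le\omega^{j-K}/(n_j\Omega_j)\le\omega^{-K}/n_j$, and the bound on $\delta$ follows.

For the power law, drop the index $j$. We have $\tau\ge(2n)^{-\alpha}$, since otherwise the first $2n$ eigenvalues of $\Theta$ would all exceed $1/2$. Also,

$$n\le\int_0^\infty\frac{dx}{1+\tau x^\alpha}=C_\alpha\tau^{-1/\alpha},$$

so $\tau\le(C_\alpha/n)^\alpha$. The eigenvalues of $\Theta$ with indices $n<i\le2n$ are thus bounded away from $0$ and $1$, in terms of $\alpha$ alone. Hence $n\Omega=\operatorname{tr}\Theta^2$ and $n(1-\Omega)=\operatorname{tr}D$ are both at least $c_\alpha n$. ∎
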